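# How Heavily Must the Slack Be Penalized? A Sharp Angle Condition for Data-Driven MPC with Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust data-driven model predictive control (MPC), a slack variable can always satisfy the terminal constraint, so the terminal ingredients act only through the slack penalty. This paper asks how large that penalty must be. To a minimal linear plant with $\nu$ poles outside the closed unit disc we assign $2\nu+1$ explicit angles, which decrease as the slack weight grows. If their sum is below $\pi/2$, the MPC scheme is locally exponentially input-to-state stable, provided that the initialization window and the horizon are long and that the data noise and the coefficient regularization are small. This holds for every quadratic terminal cost and every terminal level. The same angles bound the cost of the limiting feedback. The constant $\pi/2$ is optimal for every $\nu\ge1$: on an explicit class of single-input single-output plants, the condition is necessary and sufficient for the limiting feedback to stabilize. Finally, for exact data and unstable plants without poles on the unit circle, we give a slack weight below which no window, horizon or terminal ingredient stabilizes the unregularized scheme.

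## I. Introduction

Data-driven MPC predicts with a Hankel matrix of recorded trajectories, as justified by the fundamental lemma [2], [3]. Noisy outputs do not satisfy the resulting equations, so a penalized slack variable is added. Berberich et al. [4] proved practical exponential stability with a terminal equality constraint. Bongard et al. [5] replaced that constraint by a long horizon, and [6] derived such guarantees from inherent robustness. Yang et al. [1] recently covered terminal costs and terminal sets designed from noisy data. All these analyses force the slack to vanish with the noise. In [4] it is bounded by a constraint, and in [1], [5], [6] its weight tends to infinity.

A second line of work studies what the optimizer does with such freedom. Klädtke and Schulze Darup [7] computed the predictor implied by regularization. Mattsson et al. [8] showed that regularization acts as a slack, which lowers the effective output weight and becomes cheaper as the record grows. The effect is described as optimism in [9], [10], and its finite-horizon statistical cost is examined in [11]. We know of no explicit condition on a finite slack weight that separates closed-loop stability from instability.

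The question arises from an observation in [1]: the optimization problem there is always feasible, because the slack can place any prediction in the terminal set. The optimizer therefore chooses between steering an unstable mode and paying to delete it from the measurements. *At what price does it steer enough to stabilize the plant?*

The usual shifting argument is hard to apply at a finite price. The slack is then of the same order as the state, and the controller plans with a correction that the plant never receives. We instead write the closed loop as an interconnection with a lossless filter and measure how far that filter rotates a subspace. The contributions are as follows.

1. For every minimal plant, an explicit sum of angles below $\pi/2$ makes the long-window limit of the feedback stabilizing and bounds its cost (Theorem 1).
2. For single-input single-output (SISO) plants whose poles outside the closed unit disc are simple, real and positive with positive residues, we prove a converse. If the plant also has an integrator of positive gain, the two results give the exact threshold (Theorem 2, Corollary 1).
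3. Stability and instability carry over locally to the scheme of [1] with long finite windows, small noise and light coefficient regularization. White offline noise enters through an explicit effective slack weight (Theorem 3, Corollary 2).
4. For exact data, no coefficient regularization and unstable plants without unit-circle poles, a slack weight below an explicit level causes divergence for all windows and terminal ingredients (Proposition 2).

Section II states the problem, Section III contains the results, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* $\|x\|_P^2=x^*Px$, and $\|\cdot\|_1$ is the trace norm. $H_k(\cdot)$ is the Hankel matrix of depth $k$, and $x_{[a,b]}$ stacks $x_a,\dots,x_b$. A matrix is Schur if its eigenvalues have modulus less than one.

## II. Preliminaries

### A. System Description

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
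with $x_t\in\mathbb R^{n_x}$, $(A,B)$ controllable and $(A,C)$ observable. Its transfer matrix is $G$ and its observability index is $\underline l$. The matrices $\mathcal O_k,\mathcal T_k$ are defined by $y_{[0,k-1]}=\mathcal O_kx_0+\mathcal T_ku_{[0,k-1]}$.

The controller measures $\tilde y_t=y_t+\varepsilon_t$ with $\|\varepsilon_t\|\le\bar\varepsilon_{on}$. For a window length $l$, put $\xi_t=(u_{[t-l,t-1]},y_{[t-l,t-1]})$, and let $\tilde\xi_t$ be its measured version. The initial condition $\xi_0$ is a trajectory of (1).

### B. The MPC Scheme

A record $(u^d,\tilde y^d)$ of length $N$ is available, with $\tilde y^d=y^d+\varepsilon^d$. Given $Q,R\succ0$ and $w_\alpha,w_\sigma>0$, the scheme of [1] solves
$$\begin{aligned}\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\|\bar\xi_L\|_P^2+w_\alpha\|\alpha\|^2+w_\sigma\|\sigma\|^2\\ \text{s.t. }&\begin{bmatrix}\bar u\\ \bar y+\sigma\end{bmatrix}=\begin{bmatrix}H_{L+l}(u^d)\\H_{L+l}(\tilde y^d)\end{bmatrix}\alpha,\qquad \bar\xi_0=\tilde\xi_t,\\ &\|\bar\xi_L\|_P^2\le r,\qquad \bar u_k\in\mathbb U\quad(0\le k<L),\end{aligned} \tag{2}$$
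and applies $u_t=\bar u_0$. The sequences run from $-l$ to $L-1$, and $\bar\xi_k$ is formed from $(\bar u,\bar y)$. The weights in [1] are $w_\alpha=\lambda_\alpha\bar\varepsilon^{\beta_\alpha}$ and $w_\sigma=\lambda_\sigma\bar\varepsilon^{-\beta_\sigma}$, where $\bar\varepsilon$ is the noise bound and $\beta_\alpha,\beta_\sigma>0$.

**Definition 1.** A *design* consists of integers $L>l\ge\underline l$, a matrix $P\succeq0$, a level $r\in[0,\infty]$, and a closed convex set $\mathbb U$ with $0$ in its interior.

This includes terminal equality constraints and the absence of terminal ingredients. No decrease condition is imposed on $P$.

**Assumption 1.** $H_{L+l+n_x}(u^d)$ has full row rank.

This assumption is in force throughout. Let $H_{ux}$ stack $H_{L+l}(u^d)$ on top of $[x^d_0\ \cdots\ x^d_{N-L-l}]$. By [2, Corollary 2], $H_{ux}$ has full row rank.

### C. Problem Formulation

**Definition 2.** The *ideal problem with weight $\lambda>0$* is (2) with $\varepsilon^d=0$, $w_\alpha=0$ and $w_\sigma=\lambda$. The distance of (2) from it is
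$$\delta=\sqrt{w_\alpha}\,\|H_{ux}^\dagger\|+\|EH_{ux}^\dagger\|+\|\Sigma-\lambda^{-1}I\|,$$
where $E=H_{L+l}(\varepsilon^d)$ and $\Sigma=w_\sigma^{-1}I+w_\alpha^{-1}E(I-H_{ux}^\dagger H_{ux})E^\top$.

Our problem is to *determine the weights $\lambda$ for which (2) stabilizes the origin when $\delta$ is small.*

## III. Main Results

Section III-A identifies the long-window feedback, and Section III-B defines the angles. Sections III-C and III-D prove sufficiency and the converse. Section III-E returns to (2), Section III-F treats arbitrary designs, and Section III-G compares the results with earlier ones.

### A. The Feedback for Long Windows

Put
$$Q_\lambda=(Q^{-1}+\lambda^{-1}I)^{-1},\qquad S=\lambda I-Q_\lambda=\lambda^2(\lambda I+Q)^{-1}.$$
Let $X\succ0$ and $K$ be the value matrix and the gain of the linear quadratic (LQ) regulator with stage cost $\|u\|_R^2+\|y\|_{Q_\lambda}^2$. Then $A+BK$ is Schur. With $R_X=R+D^\top Q_\lambda D+B^\top XB$, the Riccati equation states that, for all real or complex $(x,u)$,
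$$\|x^+\|_X^2-\|x\|_X^2+\|u\|_R^2+\|y\|_{Q_\lambda}^2=\|u-Kx\|_{R_X}^2, \tag{3}$$
where $x^+=Ax+Bu$ and $y=Cx+Du$.

Let the columns of $V\in\mathbb R^{n_x\times\nu}$ be a basis of the spectral subspace of $A$ for the eigenvalues of modulus greater than one. Write $AV=VA_u$ and $C_u=CV$. For $T\succ0$ define
$$W(T)=\sum_{k\ge1}(A_u^{-k})^\top C_u^\top TC_uA_u^{-k}\succ0,$$
and set
$$\Pi_1=V^\top XV+W(Q_\lambda),\qquad \Pi_2=W(S),\qquad \Xi=\Pi_1+\Pi_2 .$$

**Lemma 1.** Fix $\lambda>0$.

1. For each design and all sufficiently small $\delta$, the input given by (2) is linear in $\tilde\xi_t$ on a ball about the origin that does not depend on $\delta$. As $\delta\to0$, this linear map converges to that of the ideal problem.
2. With exact measurements, the ideal linear map is a state feedback $u_t=K_{l,L}x_t$. As $l\to\infty$ and $L-l\to\infty$, uniformly in $P$, $r$ and $\mathbb U$,
$$K_{l,L}\to K_\infty:=K(I-V\Xi^{-1}V^\top X). \tag{4}$$

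*Proof:* See Appendix A.

Thus the limiting controller removes part of the state along the unstable subspace and regulates the remainder.

### B. The Angles

**Definition 3.** Define $\phi,\psi_i,\psi_i'\in(0,\pi/2)$, $i=1,\dots,\nu$, as follows:

- $\tan^2\phi=\|Q\|/\lambda$;
- $\tan^2\psi_i$ are the eigenvalues of $\Pi_2^{-1}\Pi_1$;
- $\tan^2\psi_i'$ are the eigenvalues of $\Pi_2^{-1}A_u^\top\Pi_1A_u$.

Put $\Psi=\sum_{i=1}^\nu(\psi_i+\psi_i')$.

The angles do not depend on the basis $V$. Computing them takes one Riccati equation and two Lyapunov equations.

The weights $R/\lambda$ and $Q_\lambda/\lambda$ decrease with $\lambda$, while $S/\lambda$ increases. Hence $\Pi_1/\lambda$ decreases and $\Pi_2/\lambda$ increases, so the continuous function $\Psi+\phi$ is strictly decreasing in $\lambda$. It tends to zero as $\lambda\to\infty$, and $\phi\to\pi/2$ as $\lambda\to0$. For $\nu\ge1$ there is therefore a unique $\lambda_*>0$ at which $\Psi+\phi=\pi/2$. For $\nu=0$ put $\lambda_*=0$. In both cases,
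$$\lambda>\lambda_*\iff \Psi+\phi<\frac\pi2 . \tag{5}$$

**Remark 1.** Suppose that $\nu=n_x$ and let $Q\to0$. Then $X^{-1}$ tends to $\sum_{k\ge1}A^{-k}BR^{-1}B^\top(A^{-k})^\top$, and (5) becomes
$$\sum_h\arctan\frac1{h\sqrt\lambda}<\frac\pi2 .$$
Here $h$ runs over the nonzero singular values of the two Hankel matrices $[CA^{-j-k}BR^{-1/2}]_{j,k\ge1}$ and $[CA^{-j-k-1}BR^{-1/2}]_{j,k\ge1}$. Modes that are hard to observe or to steer contribute the most.

### C. Stability and Performance

Put $C_1=-R_X^{1/2}KV$ and $C_2=S^{1/2}C_u$. The definition of $W$, together with (3) at $(x,u)=(Vz,0)$, gives
$$A_u^\top\Pi_iA_u=\Pi_i+C_i^\top C_i,\qquad i=1,2. \tag{6}$$
The main technical result uses only (6).

**Proposition 1.** Let $\Psi<\pi/2$ and $|s|\ge1$. If complex vectors $f,g,\zeta$ satisfy
$$sA_u^\top\zeta=\zeta+C_1^\top f+C_2^\top g,\qquad f=C_1\Xi^{-1}\zeta,$$
then $\|f\|\le\tan\Psi\,\|g\|$.

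*Proof:* See Appendix B.

Let $J(x_0)=\sum_{t\ge0}(\|u_t\|_R^2+\|y_t\|_Q^2)$ under $u=K_\infty x$, and let $J^\star(x_0)$ be the minimum of this sum over all inputs.

**Theorem 1.** If $\Psi+\phi<\pi/2$, then $A+BK_\infty$ is Schur and
$$J(x_0)\le\frac{J^\star(x_0)}{\cos(\Psi+\phi)\cos(\Psi-\phi)}\qquad\text{for all }x_0. \tag{7}$$

*Proof:* For any $(x,u)$ define
$$f=R_X^{1/2}(u-Kx),\qquad g=-S^{-1/2}Q_\lambda y,\qquad \zeta=V^\top Xx. \tag{8}$$
Polarize (3) between $(x,u)$ and $(Vz,0)$. Since $z$ is arbitrary,
$$A_u^\top\zeta^+=\zeta+C_1^\top f+C_2^\top g. \tag{9}$$
By (4) and the identity $S^{-1}Q_\lambda=Q/\lambda$,
$$u=K_\infty x\iff f=C_1\Xi^{-1}\zeta,\qquad\qquad \|g\|\le\tan\phi\,\|y\|_{Q_\lambda}. \tag{10}$$

Suppose that $(A+BK_\infty)x=sx$ with $|s|\ge1$, and take $u=K_\infty x$. Then (3) gives $\|y\|_{Q_\lambda}\le\|f\|$. Proposition 1 and (10) yield $\|f\|\le\tan\Psi\tan\phi\,\|f\|$. Since $\tan\Psi\tan\phi<1$, we get $f=0$. Hence $(A+BK)x=sx$, and so $x=0$.

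For the cost, let $J_\lambda$ be the closed-loop cost with $Q_\lambda$ in place of $Q$. Summing (3) gives $J_\lambda=\|x_0\|_X^2+\sum_{t\ge0}\|f_t\|^2$. Put $z=\Xi^{-1}\zeta_0$ and extend the signals to $t<0$ by
$$f_t=C_1A_u^tz,\qquad g_t=C_2A_u^tz,\qquad \zeta_t=\Xi A_u^tz.$$
These sequences are square summable on $\mathbb Z$. By (6), they satisfy (9) and $f_t=C_1\Xi^{-1}\zeta_t$ for all $t$. Proposition 1 and Parseval's identity give $\sum_{\mathbb Z}\|f_t\|^2\le\tan^2\Psi\sum_{\mathbb Z}\|g_t\|^2$.

Since $\Xi\succeq V^\top XV$, we have $\sum_{t<0}\|g_t\|^2=\|z\|_{\Pi_2}^2\le\|z\|_\Xi^2\le\|x_0\|_X^2$. Therefore
$$J_\lambda\le(1+\tan^2\Psi)\|x_0\|_X^2+\tan^2\Psi\tan^2\phi\,J_\lambda .$$
The inequalities $J\le(1+\tan^2\phi)J_\lambda$ and $\|x_0\|_X^2\le J^\star$ now give (7). $\square$

### D. Necessity of the Angle Condition

**Assumption 2.** The plant is SISO and $\nu\ge1$. Its poles of modulus greater than one are simple, real and positive, and $G$ has a positive residue at each of them.

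The poles in the closed unit disc are unrestricted. Define $\phi_1\in[-\phi,\phi]$ by
$$\tan\phi_1=\tan\phi\,\lim_{s\downarrow1}\frac{G(s)}{\sqrt{G(s)^2+R/Q_\lambda}} .$$

**Theorem 2.** Let Assumption 2 hold. If $\Psi+\phi_1>\pi/2$, then $A+BK_\infty$ has a real eigenvalue greater than one. If $\Psi+\phi_1=\pi/2$, it has the eigenvalue one.

*Proof:* See Appendix C.

**Corollary 1.** Let Assumption 2 hold, and let $G(s)\to+\infty$ as $s\downarrow1$. Then $A+BK_\infty$ is Schur if and only if $\lambda>\lambda_*$. Moreover,
$$\lambda_*>Q\cot^2\frac{\pi}{4\nu+2}. \tag{11}$$

*Proof:* Here $\phi_1=\phi$, so Theorems 1 and 2 give the equivalence. Also $A_u^\top\Pi_1A_u\succeq\Pi_1\succ W(Q_\lambda)=(Q/\lambda)\Pi_2$. Thus every $\psi_i$ and $\psi_i'$ exceeds $\phi$, and $(2\nu+1)\phi<\pi/2$ at $\lambda_*$. $\square$

The plants $G(s)=(s-1)^{-1}+\sum_{i=1}^\nu(s-a_i)^{-1}$ with distinct $a_i>1$ meet these hypotheses. So for any $\nu\ge1$ and any $Q,R>0$, the constant $\pi/2$ in the stability condition cannot be increased.

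### E. Finite Windows and Noisy Data

**Theorem 3.** Fix the plant, $Q$, $R$ and $\lambda$. There is an $l_0$ with the following property. For each design with $l\ge l_0$ and $L\ge l+l_0$, there are $\delta_0,\eta,c>0$ and $\rho\in(0,1)$ such that the closed loop of (1) and (2) satisfies the following whenever $\delta\le\delta_0$.

1. If $\lambda>\lambda_*$ and $\|\xi_0\|+\bar\varepsilon_{on}\le\eta$, then $\|\xi_t\|\le c\rho^t\|\xi_0\|+c\,\bar\varepsilon_{on}$ for all $t\ge0$.
2. If Assumption 2 holds and $\Psi+\phi_1>\pi/2$, then, with zero online noise, there are arbitrarily small $\xi_0$ whose trajectories leave the ball $\|\xi\|\le\eta$.

*Proof:* See Appendix D.

The next result gives two regimes in which $\delta$ is small.

**Corollary 2.** Fix a design as in Theorem 3.

1. Fix the noise-free record. Let $\|\varepsilon_k^d\|\le\bar\varepsilon$, $w_\sigma=\lambda$ and $w_\alpha=\lambda_\alpha\bar\varepsilon^{\beta_\alpha}$, with $\lambda_\alpha>0$ and $0<\beta_\alpha<2$. Then Theorem 3 applies for all sufficiently small $\bar\varepsilon$.
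2. Let $N\to\infty$ along deterministic noise-free records with $H_{ux}H_{ux}^\top\succeq c_0NI$ for some $c_0>0$. Let $\varepsilon_k^d=\kappa_N\omega_k$, where the $\omega_k$ are bounded and i.i.d. with mean zero and covariance $I$. Suppose that
$$\frac{w_\alpha}{N}\to0,\qquad \frac1{w_\sigma}+\frac{N\kappa_N^2}{w_\alpha}\to\frac1\lambda . \tag{12}$$
Then Theorem 3 applies with probability tending to one.

*Proof:* See Appendix D.

In the regime (12), a limit of $1/w_\sigma+N\kappa_N^2/w_\alpha$ below $1/\lambda_*$ gives stability. For the plants of Corollary 1, a finite limit above $1/\lambda_*$ gives instability, however large $w_\sigma$ is. This locates the point at which the deterioration with record length observed in [8] becomes a loss of stability.

### F. A Lower Bound for Every Design

Short windows and carefully chosen terminal ingredients cannot compensate for an arbitrarily cheap slack. Suppose that $A$ has no eigenvalue on the unit circle. Split $x=Vz+x^s$, with $x^s$ in the stable subspace, and define $W_\pm\succ0$ by
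$$\|x\|_{W_\pm}^2=\|z\|_{W(I)}^2+\sum_{k\ge0}\|CA^kx^s\|^2 .$$
Put
$$\gamma_2^2=\frac1{2\pi}\int_0^{2\pi}\|G(e^{\mathrm i\theta})R^{-1/2}\|^2d\theta,\qquad \gamma_\infty=\max_{|s|=1}\|W_\pm^{1/2}(sI-A)^{-1}BR^{-1/2}\| .$$

**Proposition 2.** Suppose that $\nu\ge1$, that $A$ has no eigenvalue on the unit circle, and that $\lambda\gamma_2\gamma_\infty<1$. Consider the ideal problem with exact measurements. For every design and every $Q\succ0$, it is feasible at all times, and every closed-loop trajectory with $0\ne x_0\in\operatorname{ran}V$ is unbounded.

*Proof:* See Appendix E.

### G. Discussion and Comparison with Existing Results

The guarantees in [1], [5], [6] let the slack weight diverge as the noise vanishes. Corollary 2 shows that, with long windows, any constant weight above $\lambda_*$ suffices locally. This is the case $\beta_\sigma=0$, which [1] excludes. No constraint qualification is needed, and the offline noise leaves no offset.

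The results have three limits. Theorem 3 is local and gives no explicit value of $l_0$, whereas [1] also covers short windows. The number $\lambda_*$ is computed from the plant, so it is not a certificate obtained from noisy data. Outside the class of Corollary 1, we do not claim that (5) is necessary.

Several ingredients have precedents. The elimination of $\alpha$ and the reduced weight $Q_\lambda$ follow [7], [8]. The factor that modifies $K$ in (4) has the form of Whittle's coupling of estimation and control, with the risk-seeking sign [12]. Condition (5) was suggested by the theorem of Klaus and Shaw [13] that a Zakharov–Shabat system has no nonreal eigenvalues if its potential has $L^1$ norm at most $\pi/2$. Appendix B combines the differentiation of a unitary triangularization, familiar from the Toda flow [14], with an estimate in the style of Glover's bound by the sum of Hankel singular values [15]. Pairs of shifted Hankel spectra, as in Remark 1, appear in [16]. None of these results is invoked in the proofs.

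## IV. Examples

The values below are rounded evaluations of the formulas above.

### A. The Inverted Pendulum

The example in [1] has $Q=1$, $R=2$ and
$$G(s)\approx\frac{0.0225s+0.01786}{s^2-1.5182s+0.49656}.$$
It satisfies Assumption 2, with one unstable pole near $1.0414$, and $\lambda_*\approx9.7$.

| $\lambda$ | $\Psi$ | $\phi$ | Conclusion for $K_\infty$ |
|---|---|---|---|
| 2 | 2.118 | 0.615 | unstable, since $\phi_1\approx-0.478$ |
| 10 | 1.248 | 0.306 | stable |
| 100 | 0.436 | 0.100 | stable, with $J\le1.24\,J^\star$ |

### B. The Number of Unstable Poles

For the plants of Corollary 1, stability of $K_\infty$ requires $\lambda>3Q$ when $\nu=1$ and $\lambda>9.47\,Q$ when $\nu=2$. The bound (11) grows like $16\nu^2Q/\pi^2$. It holds however small $R$ is and however large the input gain is.

### C. The Initialization Window

The requirement $l\ge l_0$ cannot be dropped. Take $x_{t+1}=1.1x_t+u_t$, $y_t=x_t$, $Q=0.01$, $R=1$ and $\lambda=0.2$. Then $\Psi+\phi\approx1.31$. By (13) below, the closed-loop pole for $L\to\infty$ is about $1.012$ when $l=1$, and it tends to about $0.923$ as $l\to\infty$. A window longer than the observability index can therefore restore stability even with exact measurements.

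## V. Conclusion

For long windows, small noise and light coefficient regularization, a slack weight is locally stabilizing whenever $2\nu+1$ explicit angles sum to less than $\pi/2$, whatever the terminal ingredients. For every $\nu\ge1$, this is the exact threshold of the limiting feedback on a class of SISO plants. A sharp condition for short windows remains open.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Write $\alpha=H_{ux}^\dagger v+\alpha_\perp$ with $v=(\bar u,\chi)$, $\chi\in\mathbb R^{n_x}$ and $H_{ux}\alpha_\perp=0$. The data equation becomes $\sigma-E\alpha_\perp=b$, where
$$b=\big([\mathcal T_{L+l}\ \ \mathcal O_{L+l}]+EH_{ux}^\dagger\big)v-\bar y .$$
Minimizing over $(\alpha_\perp,\sigma)$ turns the two penalties into $w_\alpha\|H_{ux}^\dagger v\|^2+\|b\|_{\Sigma^{-1}}^2$. As $\delta\to0$, this quadratic form converges to the ideal one, $\lambda\|\mathcal T_{L+l}\bar u+\mathcal O_{L+l}\chi-\bar y\|^2$.

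Drop the inequality constraints, keeping $P\bar\xi_L=0$ if $r=0$. The ideal objective is strictly convex in $(\bar u_{[0,L-1]},\bar y_{[0,L-1]},\chi)$, because $Q,R\succ0$ and $\mathcal O_{L+l}$ is injective. For small $\delta$, the minimizer is therefore linear in $\tilde\xi_t$, and its matrix converges to the ideal one. It satisfies the dropped constraints on a fixed ball, where it consequently solves (2).

*Part 2.* In the ideal problem, $(\bar u,\bar y+\sigma)$ is a trajectory of (1) with state $\chi$ at time $-l$. Put $d=\chi-x_{t-l}$. The past slack is $\mathcal O_ld$, and the state of this trajectory at time zero is $\hat x=x_t+A^ld$.

Given $\hat x$, let $\|\hat x\|_{X_L}^2$ be the optimal future cost and $K_L\hat x$ the first optimal input. Minimizing $\lambda\|\mathcal O_ld\|^2+\|\hat x\|_{X_L}^2$ over $d$ gives
$$K_{l,L}=K_L(I+\lambda^{-1}Z_lX_L)^{-1},\qquad Z_l=A^l(\mathcal O_l^\top\mathcal O_l)^{-1}(A^l)^\top . \tag{13}$$

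We have $\min_{\bar y}(\|\bar y\|_Q^2+\lambda\|y-\bar y\|^2)=\|y\|_{Q_\lambda}^2$. Hence $X_L$ is bounded below by the $L$-step LQ value for $(Q_\lambda,R)$ with no terminal cost. It is bounded above by the least cost of reaching the origin in $L-l$ steps. Neither bound involves $P$ or $r$.

The lower bound tends to $X$ by standard LQ theory. So does the upper bound, as is seen by applying $K$ and finishing with an $n_x$-step deadbeat input. Since $L>l$, the gain $K_L$ comes from $X_{L-1}$ by one Riccati step. Thus $X_L\to X$ and $K_L\to K$ uniformly.

It remains to find the limit of $Z_l$. Note that
$$p^\top Z_lp=\max_d\big(2p^\top A^ld-\|\mathcal O_ld\|^2\big).$$
The inequality $\|\mathcal O_{l+1}d\|\ge\|\mathcal O_lAd\|$ shows that $Z_l$ decreases to a limit $Z$. The choice $d=VA_u^{-l}z$ shows that $Z\succeq VW(I)^{-1}V^\top$. The matrix inversion lemma relates $Z_{l+1}$ to $Z_l$ and gives, in the limit,
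$$Z=A\big[Z-ZC^\top(I+CZC^\top)^{-1}CZ\big]A^\top .$$

Write $Z=V_1V_1^\top$ with $V_1$ injective. The last equation implies $AV_1=V_1A_1$, where $A_1^\top A_1=I+V_1^\top C^\top CV_1$. By observability, all eigenvalues of $A_1$ have modulus greater than one. Together with the lower bound on $Z$, this gives $\operatorname{ran}V_1=\operatorname{ran}V$. In the basis $V_1$, the equation for $A_1$ says that $W(I)=I$. Hence $Z=VW(I)^{-1}V^\top$ in any basis. Since $\Xi=\lambda W(I)+V^\top XV$, the limit of (13) is (4). $\square$

### B. Proof of Proposition 1

*Step 1: a family of lossless filters.* For $\tau\in[0,1]$ put
$$\Xi_\tau=\tau^2\Pi_1+\Pi_2,\qquad \Xi_\tau'=\tau^2A_u^\top\Pi_1A_u+\Pi_2 .$$
By (6), $\Xi_\tau'=\Xi_\tau+\tau^2C_1^\top C_1$ and $\Xi_\tau'+C_2^\top C_2=A_u^\top\Xi_\tau A_u$. Let $\psi_i(\tau)=\arctan(\tau\tan\psi_i)$, define $\psi_i'(\tau)$ in the same way, and let $\Psi(\tau)$ be the sum of these $2\nu$ angles.

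Consider the recursive least-squares filter from $(f,g)$ to $(e,e')$ given by
$$\begin{aligned}\zeta_k'&=\zeta_k+\tau C_1^\top f_k,& e_k&=F_1^{-1/2}\big(f_k-\tau C_1\Xi_\tau^{-1}\zeta_k\big),\\ A_u^\top\zeta_{k+1}&=\zeta_k'+C_2^\top g_k,& e_k'&=F_2^{-1/2}\big(g_k-C_2\Xi_\tau'^{-1}\zeta_k'\big),\end{aligned} \tag{14}$$
where $F_1=I+\tau^2C_1\Xi_\tau^{-1}C_1^\top$ and $F_2=I+C_2\Xi_\tau'^{-1}C_2^\top$. Completing squares gives
$$\begin{aligned}\|\zeta_k\|_{\Xi_\tau^{-1}}^2+\|f_k\|^2&=\|\zeta_k'\|_{\Xi_\tau'^{-1}}^2+\|e_k\|^2,\\ \|\zeta_k'\|_{\Xi_\tau'^{-1}}^2+\|g_k\|^2&=\|\zeta_{k+1}\|_{\Xi_\tau^{-1}}^2+\|e_k'\|^2 .\end{aligned} \tag{15}$$

The filter is square and its state matrix $A_u^{-\top}$ is Schur. By (15), its transfer matrix $U_\tau(s)$ is unitary for $|s|=1$. Denote its two block rows by $U^1_\tau$ and $U^2_\tau$.

The filter also defines a unitary operator $\mathcal U_\tau$ on two-sided square-summable sequences, which is smooth in $\tau$ in operator norm. Place $f_k,e_k$ at position $2k$ and $g_k,e_k'$ at position $2k+1$. Then $\mathcal U_\tau$ is block lower triangular and commutes with shifts by two positions.

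*Step 2: its derivative.* Let $\tau>0$, and let $\mathcal H_m$ consist of the sequences supported on positions at most $m$. Let $\mathcal K_m\subset\mathcal H_m$ consist of the truncations of
$$(f_k,g_k)=(\tau C_1A_u^kz,\ C_2A_u^kz),\qquad z\in\mathbb C^\nu .$$
We claim that
$$\mathcal N_m:=\mathcal U_\tau^*\mathcal H_m=\mathcal H_m\ominus\mathcal K_m . \tag{16}$$

Triangularity gives $\mathcal N_m\subset\mathcal H_m$. For $h\in\mathcal H_m$, (15) shows that the output energy after position $m$ equals the energy stored just after that position. So $\mathcal U_\tau h\in\mathcal H_m$ exactly when the filter state there is zero. For $m=-1$, that state is
$$\zeta_0=\sum_{k<0}(A_u^k)^\top(\tau C_1^\top f_k+C_2^\top g_k),$$
and for $m=0$ it is $\zeta_0+\tau C_1^\top f_0$. In each case it vanishes exactly when $h\perp\mathcal K_m$. Shifting proves (16) for all $m$.

Let $\mathcal E$ be the orthogonal projection onto the even positions, and put $\mathcal D_\tau=\tau\mathcal E+I-\mathcal E$. With a dot denoting $d/d\tau$, define
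$$\Omega=\dot{\mathcal U}_\tau\mathcal U_\tau^*=-\Omega^*,\qquad \Gamma=\mathcal U_\tau\mathcal E\,\mathcal U_\tau^* .$$
By (16), the closed subspace $\mathcal D_\tau\mathcal N_j$ does not depend on $\tau$. For $h\in\mathcal H_j$, it therefore contains the derivative of $\mathcal D_\tau\mathcal U_\tau^*h$. Applying $\mathcal U_\tau\mathcal D_\tau^{-1}$ to that derivative gives $(\tau^{-1}\Gamma-\Omega)h\in\mathcal H_j$. In terms of blocks,
$$\tau\,\Omega_{ij}=\Gamma_{ij}\qquad\text{for }i>j. \tag{17}$$

*Step 3: a trace norm estimate.* Let $\Gamma^{(m)}$ be the corner of $\Gamma$ with rows $i>m$ and columns $j\le m$. Write $\mathcal P$ for orthogonal projections. Since $\mathcal E$ preserves $\mathcal H_m$, (16) shows that $\Gamma^{(m)}$ has the same nonzero singular values as $\mathcal P_{\mathcal K_m}\mathcal E\mathcal P_{\mathcal N_m}$. With $T_m=\mathcal P_{\mathcal K_m}\mathcal E\mathcal P_{\mathcal K_m}$,
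$$\mathcal P_{\mathcal K_m}\mathcal E\mathcal P_{\mathcal N_m}\mathcal E\mathcal P_{\mathcal K_m}=T_m-T_m^2 .$$

On $\mathcal K_{-1}$, the eigenvalues of $T_{-1}$ are those of $\tau^2\Xi_\tau^{-1}\Pi_1$, namely $\sin^2\psi_i(\tau)$. On $\mathcal K_0$, the eigenvalues of $T_0$ are those of $\tau^2\Xi_\tau'^{-1}A_u^\top\Pi_1A_u$, namely $\sin^2\psi_i'(\tau)$. Each of these angles satisfies $\tau\dot\psi=\sin\psi\cos\psi$. Hence
$$\|\Gamma^{(-1)}\|_1+\|\Gamma^{(0)}\|_1=\tau\dot\Psi(\tau). \tag{18}$$

The blocks $\Gamma_{m+1+k,\,m-k}$, $k\ge0$, lie in distinct block rows and columns of $\Gamma^{(m)}$. The sum of their norms is therefore at most $\|\Gamma^{(m)}\|_1$. Up to an even shift, every unordered pair of positions of opposite parity occurs exactly once among these blocks for $m\in\{-1,0\}$.

The Fourier coefficients of $\dot U_\tau^1(U_\tau^2)^*$ are the blocks $\Omega_{2n,1}$, $n\in\mathbb Z$. They also represent each such pair exactly once. Skew-adjointness, (17) and (18) give
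$$\|\dot U_\tau^1(s)U_\tau^2(s)^*\|\le\sum_{n\in\mathbb Z}\|\Omega_{2n,1}\|\le\dot\Psi(\tau),\qquad |s|=1. \tag{19}$$

*Step 4: the unit circle.* Fix $|s|=1$ and $\tau_0\in[0,1]$. Let $h=(f,g)$ be a unit vector with $U^1_{\tau_0}(s)h=0$. Put $p(\tau)=U_\tau^1(s)h$ and $q(\tau)=U_\tau^2(s)h$, so that $\|p\|^2+\|q\|^2=1$. Then
$$\dot p=\dot U_\tau^1(U_\tau^1)^*p+\dot U_\tau^1(U_\tau^2)^*q,$$
and the first coefficient is skew-Hermitian. By (19),
$$\Big|\frac{d}{d\tau}\|p\|^2\Big|\le2\dot\Psi\,\|p\|\,\|q\| .$$

Thus the continuous function $\arcsin\|p\|$ has derivative of modulus at most $\dot\Psi$ wherever $0<\|p\|<1$. Since $p(\tau_0)=0$ and $p(0)=f$, we obtain $\arcsin\|f\|\le\Psi(\tau_0)\le\Psi$. Consequently,
$$U_\tau^1(s)(f,g)=0\ \Longrightarrow\ \|f\|\le\tan\Psi\,\|g\|\qquad(|s|=1,\ 0\le\tau\le1). \tag{20}$$

*Step 5: outside the circle.* Put $M_\tau(s)=sA_u^\top\Xi_\tau-\Xi_\tau'$. For $|s|\ge1$, the equation $U_\tau^1(s)(f,g)=0$ holds exactly when
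$$f=\tau C_1z,\qquad M_\tau(s)z=C_2^\top g$$
for some $z$, namely $z=\Xi_\tau^{-1}\zeta$.

If $M_\tau(s)z=0$ with $|s|=1$, then (20) gives $\tau C_1z=0$. It follows that $(sA_u^\top-I)\Xi_\tau z=0$, so $z=0$. Hence $(A_u^\top\Xi_\tau)^{-1}\Xi_\tau'$ never has an eigenvalue on the unit circle. It is Schur at $\tau=0$, and by continuity it is Schur at $\tau=1$.

Therefore $C_1M_1(s)^{-1}C_2^\top$ is analytic for $|s|\ge1$, including infinity. By (20), its norm on the circle is at most $\tan\Psi$. The maximum principle completes the proof. $\square$

### C. Proof of Theorem 2

We use the filter (14), whose construction does not require $\Psi<\pi/2$.

*Step 1: normalization.* Write $G=\mathsf n/\mathsf a$ with $\mathsf a(s)=\det(sI-A)$. Put $\mathsf p(s)=\det(sI-A-BK)$, which is positive for $s\ge1$. For such $s$, define
$$x(s)=(sI-A-BK)^{-1}BR_X^{-1/2}\ne0,\qquad u(s)=Kx(s)+R_X^{-1/2}.$$
Then $x^+=sx$, and in (8) we have $f=1$. Moreover,
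$$u(s)=R_X^{-1/2}\,\frac{\mathsf a(s)}{\mathsf p(s)},\qquad y(s)=R_X^{-1/2}\,\frac{\mathsf n(s)}{\mathsf p(s)} .$$
The corresponding $g(s)$ is continuous on $[1,\infty]$. Define
$$\epsilon(\tau,s)=U_\tau(s)\begin{bmatrix}1\\g(s)\end{bmatrix}\in\mathbb R^2,\qquad(\tau,s)\in[0,1]\times[1,\infty].$$
By (9) and (10), a finite $s$ is an eigenvalue of $A+BK_\infty$ if the first component of $\epsilon(1,s)$ vanishes.

At each pole $a_i>1$ we have $u(a_i)=0$, so $x(a_i)$ is an eigenvector of $A$. Take these vectors as the columns of $V$. Then
$$A_u=\operatorname{diag}(a_i),\qquad C_1=[1\ \cdots\ 1],\qquad C_{2,i}=S^{1/2}y(a_i).$$
The monic factor of $\mathsf a$ with roots in the closed unit disc is positive at $a_i$. As the residues are positive, $C_{2,i}$ is nonzero and has the sign of $\prod_{j\ne i}(a_i-a_j)$. By (8), $g(a_i)$ has the opposite sign to $C_{2,i}$.

*Step 2: $\epsilon$ never vanishes.* Its first component is positive if $\tau=0$ or $s=\infty$. Suppose that $\epsilon(\tau,s)=0$ elsewhere, and put $z=\Xi_\tau^{-1}\zeta$. Then (14) gives, in turn,
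$$\tau C_1z=1,\qquad \zeta'=\Xi_\tau'z,\qquad g(s)=C_2z,\qquad A_uz=sz .$$
So $s=a_i$ for some $i$, and $g(a_i)=C_{2,i}/\tau$. This contradicts the signs found in Step 1.

*Step 3: square roots.* Put $Y=\Pi_2^{-1}$, $\Delta=\det A_u$ and $\beta=A_uYC_2^\top/\Delta$. Taking determinants and inverses in (6) gives
$$\Delta^2=1+C_2YC_2^\top,\qquad A_uYA_u-Y=\beta\beta^\top,\qquad A_u-\beta C_2/\Delta=YA_u^{-1}Y^{-1}.$$
The last identity implies
$$1+\frac{C_2(sI-A_u)^{-1}\beta}{\Delta}=\prod_{j=1}^\nu\frac{s-1/a_j}{s-a_j}. \tag{21}$$
Comparing residues at $a_i$ and using the sign of $C_{2,i}$ shows that $\beta_i>0$.

Let $\Theta=\operatorname{diag}(1/\beta_i)$ and $\Lambda=Y\Theta$. Since $\Theta\beta=C_1^\top$, the matrix $\Theta Y\Theta$ solves (6) for $i=1$, and so equals $\Pi_1$. Hence
$$\Pi_2^{-1}\Pi_1=\Lambda^2,\qquad \Pi_2^{-1}A_u\Pi_1A_u=(\Lambda A_u)^2 .$$
Both $\Lambda$ and $\Lambda A_u$ are products of two positive definite matrices. Their eigenvalues are therefore $\tan\psi_i$ and $\tan\psi_i'$, respectively.

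*Step 4: the rotation at $s=1$.* Put $v=(A_u-I)^{-1}\beta$ and $\varsigma=(-1)^{\nu-1}$. At $s=1$, (21) gives $C_2v-\Delta=\varsigma$. Multiply
$$(A_u-I)Y+A_uY(A_u-I)=\beta\beta^\top$$
on the right by $(A_u-I)^{-1}C_2^\top$. This gives the first of the following identities, and the second follows from $C_1^\top=\Theta\beta$:
$$Y(A_u-I)^{-1}C_2^\top=\varsigma v,\qquad Y(A_u-I)^{-1}C_1^\top=\Lambda v .$$

Since $\Xi_\tau^{-1}=(I+\tau^2\Lambda^2)^{-1}Y$, the row $U_\tau^1(1)$ is a positive multiple of $[d_1,\ -\varsigma d_2]$, where
$$d_1=1-\tau^2C_1(I+\tau^2\Lambda^2)^{-1}\Lambda v,\qquad d_2=\tau C_1(I+\tau^2\Lambda^2)^{-1}v .$$
From $\beta C_1=A_u\Lambda A_u-\Lambda$ we get $vC_1-\Lambda=(A_u-I)^{-1}A_u\Lambda(A_u-I)$, which is similar to $\Lambda A_u$. Thus
$$d_1+\mathrm id_2=1+\mathrm i\tau C_1(I-\mathrm i\tau\Lambda)^{-1}v=\frac{\det(I+\mathrm i\tau\Lambda A_u)}{\det(I-\mathrm i\tau\Lambda)} .$$
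This number has argument $\Psi(\tau)$. As $U_\tau(1)$ is orthogonal, its rows are
$$[\cos\Psi(\tau),\ -\varsigma\sin\Psi(\tau)]\qquad\text{and}\qquad\pm[\varsigma\sin\Psi(\tau),\ \cos\Psi(\tau)],$$
where the sign is constant by continuity.

At $s=1$, (3) gives $Ru(1)^2+Q_\lambda y(1)^2=1$. For $s$ just above one, $u(s)$ has the sign $-\varsigma$ and $y(s)=G(s)u(s)$. Therefore $g(1)=-\tan\phi\sqrt{Q_\lambda}\,y(1)=\varsigma\tan\phi_1$, and
$$\epsilon(\tau,1)=\frac1{\cos\phi_1}\begin{bmatrix}\cos(\Psi(\tau)+\phi_1)\\ \pm\sin(\Psi(\tau)+\phi_1)\end{bmatrix}. \tag{22}$$

*Step 5: conclusion.* By Step 2, $\epsilon$ has a continuous argument $\vartheta$ on the rectangle. We may choose it with $|\vartheta|<\pi/2$ on the connected set $\{\tau=0\}\cup\{s=\infty\}$. Then (22) gives $|\vartheta(1,1)|=|\Psi+\phi_1|$.

If $\Psi+\phi_1>\pi/2$, the intermediate value theorem gives an $s\in(1,\infty)$ with $|\vartheta(1,s)|=\pi/2$. By Step 1, this $s$ is an eigenvalue. If $\Psi+\phi_1=\pi/2$, the same holds for $s=1$. $\square$

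### D. Proofs of Theorem 3 and Corollary 2

*Theorem 3.* The spectral radius of $A+BK_\infty$ is below one in case 1 and above one in case 2. By Lemma 1, there is an $l_0$ such that the same is true of $A+BK_{l,L}$ whenever $l\ge l_0$ and $L-l\ge l_0$.

Fix such a design. The ideal linear closed loop acts on the space of length-$l$ trajectories. The map $\xi_t\mapsto x_t$ is onto, because $[A\ B]$ is onto, and it intertwines this closed loop with $A+BK_{l,L}$. On its kernel, all later inputs and outputs vanish, so the closed loop is nilpotent there. The two spectral radii are thus equal. By Lemma 1, the strict inequality persists for small $\delta$.

In case 1, all these closed-loop matrices share a quadratic Lyapunov function if $\delta_0$ is small. The online noise enters through uniformly bounded matrices. The stated estimate follows for the linear loop. For small $\eta$, it keeps $\tilde\xi_t$ in the ball of Lemma 1, where the linear loop and the MPC loop coincide.

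In case 2, take $\eta$ smaller than the radius of that ball. The linear loop has unbounded real solutions starting arbitrarily near the origin. The MPC loop follows each of them until it leaves the ball of radius $\eta$. $\square$

*Corollary 2.* In the first regime, $\delta=O(\bar\varepsilon^{\beta_\alpha/2}+\bar\varepsilon+\bar\varepsilon^{2-\beta_\alpha})$.

In the second, (12) forces $\kappa_N\to0$, and $\|H_{ux}^\dagger\|^2\le1/(c_0N)$. Write $E=\kappa_NE_0$. The law of large numbers gives $E_0E_0^\top/N\to I$ in probability. So the first two terms of $\delta$ tend to zero in probability.

Each row of $E_0$ has uncorrelated entries of variance one. The expected squared Frobenius norm of $E_0H_{ux}^\dagger H_{ux}$ therefore equals the number of rows of $E_0$ times $\operatorname{rank}H_{ux}$, which does not depend on $N$. Hence $E_0(I-H_{ux}^\dagger H_{ux})E_0^\top/N\to I$, and (12) gives $\Sigma\to\lambda^{-1}I$, both in probability. $\square$

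### E. Proof of Proposition 2

Write $x_t=Vz+x^s$. Choose zero future inputs, $\bar y_{[0,L-1]}=0$, and the state $\chi=x_{t-l}-VA_u^{-l}z$ at time $-l$. This is feasible for every design. The slack is $-C_uA_u^kz$ for $k<0$ and $CA^kx^s$ for $k\ge0$, so the cost is at most $\lambda\|x_t\|_{W_\pm}^2$. The optimal slack thus satisfies $\|\sigma\|\le\|x_t\|_{W_\pm}$.

Consider the input that equals $u_t$ at time zero and vanishes otherwise. Since $A$ has no eigenvalue on the unit circle, it has a two-sided square-summable response, whose output $h$ satisfies $\|h\|\le\gamma_2\|u_t\|_R$.

For $\theta\in[0,1]$, replace $\bar u_0$ by $(1-\theta)\bar u_0$ and $\sigma$ by $\sigma-\theta h_{[-l,L-1]}$. This preserves feasibility, because $\mathbb U$ is convex, $0\in\mathbb U$ and $L>l$. The derivative of the cost at $\theta=0$ is nonnegative, so $\|u_t\|_R^2\le\lambda\|\sigma\|\|h\|$. Hence
$$\|u_t\|_R\le\lambda\gamma_2\|x_t\|_{W_\pm}. \tag{23}$$

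Suppose that the trajectory from $x_0=Vz\ne0$ is bounded. For $t<0$, replace its history by $x_t=VA_u^tz$ and $u_t=0$. Then the state equation and (23) hold on $\mathbb Z$.

For $\varrho>1$ close to one, $\varrho^{-t}(x_t,u_t)$ is square summable. Let $\gamma_\infty(\varrho)$ be defined like $\gamma_\infty$, with the maximum taken over $|s|=\varrho$. Parseval's identity and (23) give
$$\sum_{t\in\mathbb Z}\varrho^{-2t}\|x_t\|_{W_\pm}^2\le\big(\lambda\gamma_2\gamma_\infty(\varrho)\big)^2\sum_{t\in\mathbb Z}\varrho^{-2t}\|x_t\|_{W_\pm}^2 .$$
The factor is less than one for $\varrho$ close to one. This forces $x_0=0$, a contradiction. $\square$
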